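\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\quo}{\mathbin{\backslash\!\backslash}}
\newcommand{\quos}{\mathbin{\backslash\!\backslash_{*}}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\cons}{\mathrm{cons}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\inew}{i_{\mathit{new}}}
\newcommand{\xnew}{x_{\mathit{new}}}

\title{Timed I/O Automata:\\ A Short Proof of a Corrected Quotient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The specification theory of Timed I/O Automata defines its quotient twice, on transition systems and on automata. Goorden et al.\ state that the two constructions are bisimilar once inconsistent states are pruned. We show that this statement is false as printed, and give a short proof of a corrected one. The correction removes, from the semantic quotient and from pruning, the delays that violate time additivity. The theorem then holds for deterministic specification automata, provided no invariant of the divisor can be left and re-entered by waiting. A region construction brings every divisor into this form. The printed statement follows unchanged when both automata have this form and the printed semantic quotient is time additive. The proof uses one map between the two state spaces and one pass over the rules of the quotient.
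\end{abstract}

\section{Introduction}\label{sec:intro}

A designer who has a requirement $T$ and a finished component $S$ wants to know what remains to be built. The \emph{quotient} $T\quo S$ describes the components that satisfy $T$ when run alongside the divisor $S$. For real-time systems this property is established on infinite transition systems, whereas a tool works on finite automata. A theorem is needed to connect the two levels.

The theory considered here is due to David et al.~\cite{hscc,sttt}, who build on the timed interfaces of de Alfaro, Henzinger and Stoelinga~\cite{interfaces}. Goorden et al.~\cite{source} revised its definitions, admitted arbitrary Boolean invariants, and supplied proofs. Their main theorem on the quotient of automata \cite[Theorem~11]{source} asserts that
\begin{equation}\label{eq:printed}
  \sem{T\quo S}^{\Delta}\;\simeq\;(\sem{T}\quo\sem{S})^{\Delta}
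\end{equation}
for all deterministic specification automata such that no output of $S$ is an input of $T$. We keep these standing assumptions. Here $\sem{\cdot}$ is the semantics, $\Delta$ prunes inconsistent states, and $\simeq$ is bisimilarity. The argument in~\cite{source}, the only one we know of, uses eight lemmas and two intermediate transition systems. It goes through the rules of each quotient twice.

Chilton, Kwiatkowska and Wang~\cite{ckw1,ckw2} develop a different timed theory, with a trace-based refinement. They interpret a configuration that violates an invariant or a co-invariant as one of two special states. They also treat a blocked delay as a move to the losing state, and decide the outcome of a long delay by which bound expires first. We use all three ideas. The fixpoint treatment of timed safety games is standard~\cite{mps,cassez}.

\emph{Counterexamples.} Statement~\eqref{eq:printed} cannot be proved at its printed strength, because it fails for two independent reasons. The quotient automaton forgets that an invariant of $S$ was violated if that invariant later becomes true again. The semantic quotient can allow a long delay while forbidding a shorter one, so it need not be a timed transition system.

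\emph{The corrected theorem.} We delete the delays that break time additivity, both in the semantic quotient and in pruning, and leave the quotient automaton as it is. With these amendments, \eqref{eq:printed} holds for arbitrary $T$ whenever $S$ is \emph{time-convex}, meaning that waiting never leaves and re-enters an invariant (Theorem~\ref{thm:main}). This includes all conjunctive invariants. Any other $S$ is covered by first replacing it with a bisimilar time-convex automaton (Corollary~\ref{cor:all}). Without any amendment, \eqref{eq:printed} holds when both automata are time-convex and the printed semantic quotient is time additive (Corollary~\ref{cor:printed}). The amended quotient has the same implementations as the printed one. In showing this we also reprove the duality with composition \cite[Theorem~10]{source}, with no added hypothesis (Theorem~\ref{thm:dual}).

\emph{Simplification over the earlier proof.} We map each state of the quotient automaton directly to the semantic state it stands for. In particular, a state where only the invariant of $T$ has expired is mapped to the error state. We then restate consistency so that a blocked delay and a delay into an inconsistent state are the same case. The map is checked against the rules once. Preservation of consistency and the bisimulation both follow without returning to the rules. No result of~\cite{source} is used.

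\emph{Structure of the paper.} Section~\ref{sec:examples} gives the counterexamples. Sections~\ref{sec:spec} and~\ref{sec:cons} recall the definitions and restate consistency. Section~\ref{sec:quotient} proves the main theorem, and Section~\ref{sec:conclusion} concludes. The appendix proves the duality and the reduction to time-convex automata, neither of which is needed for the main theorem.

\section{Motivating Examples}\label{sec:examples}

Both examples use the definitions of~\cite{source}, which are recalled below. Rule numbers refer to Definition~\ref{def:autquo}. The semantic quotient moves to a universal state $u$ whenever $S$ cannot follow a delay. The quotient automaton instead stays in its location and tests the invariants at the next action.

\begin{example}[A re-entered invariant]\label{ex:reentry}
Let $T$ have one location with invariant true, one output $o$, and no edges. Let $S$ have one location with invariant $y\leq1\vee y\geq2$, and one output $b$, on a loop that resets $y$. In both quotients every reachable state accepts all inputs and can wait forever, so nothing reachable is pruned.

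Wait three time units. Since $S$ cannot do so, the semantic quotient reaches $u$, where $o$ is enabled. The automaton reaches $y=3$, where the invariant of $S$ holds again. Rule~4 is therefore disabled, and no other rule offers $o$. So \eqref{eq:printed} fails.
\end{example}

Here the automaton is at fault. Take the implementation that emits $o$ whenever three time units pass without an action. It never emits $o$ alongside $S$, so it is a correct solution. Yet it does not refine the quotient automaton.

\begin{example}[A delay across a gap]\label{ex:gap}
Let $S$ have one location with invariant $y\leq2$, and no actions. Let $T$ have one output $o$ and one edge. The edge is labeled $o$, resets $x$, and leads from the initial location, with invariant true, to a location with invariant $x\leq1$. Consider the state reached by $o$ at time zero.

In the automaton this state is inconsistent. After a delay of $3/2$ the input $\inew$ leads only to the error location, by rule~6, and no output is enabled up to then. So the initial $o$ is pruned. The initial state itself is consistent, since it can safely wait forever.

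In the semantic quotient the state reached by $o$ admits the delays in $[0,1]\cup(2,\infty)$. This quotient has no inputs, and every pair of states can delay into $u$ and then output $o$. So nothing reachable is pruned, and the initial $o$ survives. Thus \eqref{eq:printed} fails even when all invariants are upper bounds.
\end{example}

\section{Specifications and refinements}\label{sec:spec}

Apart from time-convexity, the notions in this section are those of~\cite{source}.

\begin{definition}
A \emph{timed I/O transition system} (TIOTS) has a set of states, an initial state, a finite alphabet $\Act=\Act_i\uplus\Act_o$ of inputs and outputs, and transitions labeled by $\Act\cup\Rp$. Delays are deterministic, reflexive ($q\xrightarrow{0}q$), and \emph{additive}: $q\xrightarrow{d_1+d_2}q''$ iff $q\xrightarrow{d_1}q'\xrightarrow{d_2}q''$ for some $q'$. A TIOTS is a \emph{specification} if every state has a transition for every input. It is \emph{deterministic} if every state has at most one successor for each label.
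\end{definition}

When $\alpha$ is a delay or the system is deterministic, $q\cdot\alpha$ denotes the $\alpha$-successor of $q$, if there is one. For an action $a$ outside the alphabet we put $q\cdot a=q$. Let $D(q)$ be the set of delays that $q$ admits. By additivity, $D(q)$ is an initial segment of $\Rp$. Any two such sets are therefore comparable.

A \emph{guard} is a Boolean combination of atoms $x\prec n$, where $x$ is a clock, $n\in\mathbb N$, and ${\prec}\in\{<,\leq,=,\geq,>\}$. For a clock valuation $v$, the valuation $v+d$ advances all clocks by $d$, and $v[c]$ resets the clocks in $c$ to zero.

\begin{definition}
A \emph{timed I/O automaton} $A$ has finite sets of locations, clocks, inputs, outputs and edges $(l,a,\varphi,c,l')$, where $\varphi$ is a guard and $c$ a set of clocks. Each location $l$ has a guard $\Inv(l)$ as its invariant, and the initial location $l_0$ satisfies $\mathbf 0\models\Inv(l_0)$. The \emph{enabling condition} of an edge is the guard expressing that $v\models\varphi$ and $v[c]\models\Inv(l')$.

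The TIOTS $\sem A$ has the states $(l,v)$ with $v\models\Inv(l)$, and starts in $(l_0,\mathbf 0)$. An edge enabled at $v$ gives $(l,v)\xrightarrow{a}(l',v[c])$. There is a delay $(l,v)\xrightarrow{d}(l,v+d)$ iff $v+d'\models\Inv(l)$ for all $d'\in[0,d]$.

We call $A$ a \emph{specification automaton} if $\sem A$ is a specification and $A$ is deterministic: simultaneously enabled edges with the same source and action have the same resets and target.
\end{definition}

In~\cite{source} the pairs with $v\not\models\Inv(l)$ also count as states. They are unreachable. Unreachable states affect neither bisimilarity nor the consistency of reachable states, so we discard them freely.

\begin{definition}
An automaton $A$ is \emph{time-convex} if, for every state $(l,v)$ of $\sem A$, the condition $v+d\models\Inv(l)$ implies $d\in D(l,v)$.
\end{definition}

Fix a relation between the states of two systems. A transition $p\xrightarrow{\alpha}p'$ of one system is \emph{matched} at a state $q$ of the other if $q\xrightarrow{\alpha}q'$ for some $q'$ related to $p'$. If $\alpha$ is an action outside the alphabet of the other system, we require instead that $q$ itself is related to $p'$.

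\begin{definition}
Two systems are \emph{bisimilar}, written $A\simeq B$, if some relation contains the pair of initial states and, at every related pair, matches all transitions of both sides.

We say that $A$ \emph{refines} $B$, written $A\leq B$, if some relation contains the pair of initial states and, at every related pair, matches the inputs of $B$ and the outputs and delays of $A$. Refinement also requires that $\Act_i^A\subseteq\Act_i^B$, that $\Act_o^B\subseteq\Act_o^A$, and that no action is an input of one system and an output of the other.
\end{definition}

An \emph{implementation} is a deterministic specification with two further properties. A state with an enabled output admits no positive delay (\emph{output urgency}). Every state admits all delays or can delay to a state with an enabled output (\emph{independent progress}).

The \emph{parallel composition} $A\parallel B$ of deterministic specifications is defined when their outputs are disjoint. Its outputs are those of $A$ and $B$, and all their other actions are its inputs. It starts in the pair of initial states, and $(p,q)\cdot\alpha=(p\cdot\alpha,q\cdot\alpha)$ whenever both components are defined.

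\section{Consistency and pruning}\label{sec:cons}

Let $C$ be a set of states. A state is \emph{$C$-safe} if it lies in $C$ and has a successor in $C$ for every input. It is a \emph{$C$-exit} if it has an output transition into $C$. In these terms, the operator $\Theta$ of \cite[Section~4]{source} reads as follows.

\begin{definition}\label{def:cons}
The set $\Theta(C)$ consists of the states $q$ such that
\begin{itemize}
\item[($\Theta$1)] $D(q)=\Rp$, or some $q\cdot d$ is a $C$-exit; and
\item[($\Theta$2)] for every $d\in D(q)$, either $q\cdot d$ is $C$-safe, or $q\cdot d'$ is a $C$-safe $C$-exit for some $d'\leq d$.
\end{itemize}
The set $\cons$ of \emph{consistent} states is the greatest fixpoint of $\Theta$.\footnote{In~\cite{source} the inconsistent states are also described as the least fixpoint of an operator $\pi$. The two descriptions can differ when an output and a fatal input become enabled on the same left-open time interval. We follow $\Theta$, with which~\cite{source} compares the consistent states of the two quotients. Examples~\ref{ex:reentry} and~\ref{ex:gap} work with either description.}
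\end{definition}

Call $C$ \emph{viable} if $C\subseteq\Theta(C)$. Since $\Theta$ is monotone, $\cons$ is the largest viable set~\cite{tarski}. Time additivity lets us merge the two conditions on delays.

\begin{lemma}\label{lem:viable}
A set $C$ of states of a TIOTS is viable iff every $q\in C$ satisfies:
\begin{itemize}
\item[\textup{(V1)}] for every input, $q$ has a successor in $C$;
\item[\textup{(V2)}] if $q\cdot d$ is undefined or outside $C$, then for some $d'<d$ the state $q\cdot d'$ is a $C$-exit in $C$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition ($\Theta$2) with $d=0$ gives (V1). So on either side of the equivalence, the $C$-safe states are exactly the members of $C$. Then ($\Theta$2) is (V2) for $d\in D(q)$, and (V2) for $d\notin D(q)$ implies ($\Theta$1). It remains to derive (V2) for $d\notin D(q)$ from viability. By ($\Theta$1) some $q\cdot d_1$ is a $C$-exit, and $d_1<d$ because $D(q)$ is an initial segment. Either this exit is in $C$, or ($\Theta$2) gives an earlier one that is.
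\end{proof}

\begin{definition}\label{def:prune}
The \emph{adversarial pruning} $A^{\Delta}$ of~\cite{source} keeps the consistent states of $A$ and all transitions between them. The amended pruning $A^{\Delta*}$ is the same, except that it keeps a delay $d$ from $q$ only if $q\cdot d'$ is consistent for all $d'\leq d$. If the initial state is inconsistent, either pruning yields the empty system, which is bisimilar only to the empty system.
\end{definition}

Time additivity forces this amendment. A delay across a deleted state cannot be split at that state.

\section{Quotient}\label{sec:quotient}

Throughout this section $\Act_o^S\cap\Act_i^T=\emptyset$. We start at the semantic level. Our convention on actions outside an alphabet condenses the nine rules of \cite[Definition~18]{source} into four.

\begin{definition}\label{def:semquo}
Let $S$ and $T$ be deterministic specifications. The \emph{quotient} $T\quo S$ has the inputs $\Act_i^T\cup\Act_o^S$, and all other actions of $S$ and $T$ are its outputs. Its states are the pairs $(t,s)$, a universal state $u$, and an error state $e$. It starts in the pair of initial states, and its transitions are:
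\begin{itemize}
\item[(Q1)] $(t,s)\xrightarrow{\alpha}(t\cdot\alpha,s\cdot\alpha)$ if both components are defined;
\item[(Q2)] $(t,s)\xrightarrow{\alpha}u$ if $s\cdot\alpha$ is undefined;
\item[(Q3)] $(t,s)\xrightarrow{a}e$ if $a\in\Act_o^S\cap\Act_o^T$, and $s\cdot a$ is defined but $t\cdot a$ is not;
\item[(Q4)] $u$ loops on every label, and $e$ loops on the inputs and on the delay $0$.
\end{itemize}
The amended quotient $T\quos S$ is the same, except that (Q2) applies to a delay only if $D(s)\subseteq D(t)$.
\end{definition}

The zero delay at $e$ is implicit in~\cite{source} and has no effect on consistency. Both quotients are deterministic. They accept all inputs, since (Q2) and (Q3) cover the inputs that (Q1) misses. In $T\quos S$, the delays of a pair $q=(t,s)$ fall into two cases.
\begin{itemize}
\item[(A)] If $D(s)\subseteq D(t)$, then $q\cdot d=(t\cdot d,s\cdot d)$ for $d\in D(s)$, and $q\cdot d=u$ for all other $d$.
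\item[(B)] If $D(t)\subsetneq D(s)$, then $D(q)=D(t)$ and $q\cdot d=(t\cdot d,s\cdot d)$.
\end{itemize}
A joint delay shifts $D(s)$ and $D(t)$ equally, and so preserves the case. Hence $T\quos S$ is time additive, and is a specification. The amendment deletes only delays for which some shorter delay is missing. It does not change the implementations of the quotient.

\begin{theorem}\label{thm:dual}
Let $S$ and $T$ be deterministic specifications with $\Act_o^S\cap\Act_i^T=\emptyset$. For every implementation $P$ with the inputs and outputs of $T\quo S$, the composition $S\parallel P$ is defined, and
\[
  S\parallel P\leq T\iff P\leq T\quo S\iff P\leq T\quos S .
\]
\end{theorem}
\noindent Appendix~\ref{app:proofs} contains the proof.

For automata we use \cite[Definition~19]{source} unchanged, with its numbering of the rules.

\begin{definition}\label{def:autquo}
Let $S$ and $T$ be specification automata with disjoint clocks. The automaton $T\quo S$ has the alphabet of Definition~\ref{def:semquo} with a fresh input $\inew$, and the clocks of $S$ and $T$ with a fresh clock $\xnew$. Its locations are $l_u$, $l_e$, and the pairs $(k,l)$ of a location of $T$ and a location of $S$. It starts in the pair of initial locations. The invariant of $l_e$ is $\xnew\leq0$, and all other invariants are true.

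At $(k,l)$ write $I_T=\Inv(k)$ and $I_S=\Inv(l)$. For an action $a$, let $(g_T,c_T,k')$ range over the enabling conditions, resets and targets of the $a$-edges of $T$ from $k$. Let $G_T$ be the disjunction of these $g_T$. Define $(g_S,c_S,l')$ and $G_S$ likewise. The edges from $(k,l)$ are:
\[
\begin{array}{c|l|l|l|l}
\text{rule}&\text{action}&\text{guard}&\text{resets}&\text{target}\\ \hline
1& a\in\Act^S\cap\Act^T & I_S\wedge g_S\wedge g_T & c_S\cup c_T & (k',l')\\
2& a\in\Act^S\setminus\Act^T & I_S\wedge g_S & c_S & (k,l')\\
3& a\in\Act_o^S & \neg G_S & \emptyset & l_u\\
4& \text{any} & \neg I_S & \emptyset & l_u\\
5& a\in\Act_o^S\cap\Act_o^T & I_S\wedge g_S\wedge\neg G_T & \{\xnew\} & l_e\\
6& \inew & I_S\wedge\neg I_T & \{\xnew\} & l_e\\
7& \inew & \neg I_S\vee I_T & \emptyset & (k,l)\\
8& a\in\Act^T\setminus\Act^S & I_S\wedge g_T & c_T & (k',l)
\end{array}
\]
In addition, $l_u$ loops on every action (rule~9), and $l_e$ loops on every input with guard $\xnew=0$ (rule~10). These loops reset no clocks.
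\end{definition}

Rules~4 and~7 overlap on $\inew$, so we do not assume that this automaton is deterministic. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $S$ and $T$ be specification automata with disjoint clocks and $\Act_o^S\cap\Act_i^T=\emptyset$. If $S$ is time-convex, then
\[
  \sem{T\quo S}^{\Delta*}\;\simeq\;(\sem T\quos\sem S)^{\Delta*}.
\]
\end{theorem}

Let $X$ be the reachable part of $\sem{T\quo S}$, and let $Y=\sem T\quos\sem S$. Define a map $h$ from the states of $X$ to those of $Y$ by $h(l_u,v)=u$, $h(l_e,v)=e$, and
\[
h((k,l),v)=
\begin{cases}
u & \text{if } v\models\neg I_S,\\
e & \text{if } v\models I_S\wedge\neg I_T,\\
((k,v^T),(l,v^S)) & \text{if } v\models I_S\wedge I_T,
\end{cases}
\]
where $v^T$ and $v^S$ are the restrictions of $v$ to the clocks of $T$ and $S$. The map $h$ sends the initial state to the initial state. Three lemmas describe its effect on actions, delays and consistency.

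\begin{lemma}\label{lem:actions}
\textup{(a)} The state $e$ and all states $p$ with $h(p)=e$ are inconsistent.

\textup{(b)} If $h(p)\neq e$, then for every action $a$ the map $h$ sends the set of $a$-successors of $p$ onto the set of $a$-successors of $h(p)$. Here $\inew$ counts as a self-loop in $Y$.
\end{lemma}
\begin{proof}
(a) The state $e$ and the states at $l_e$ have no output and no positive delay, so they violate (V2). Where $I_S\wedge\neg I_T$ holds, the only $\inew$-transition comes from rule~6 and leads to $l_e$. This violates (V1).

(b) Suppose $h(p)=u$. At $l_u$ the claim is rule~9. Where $\neg I_S$ holds, rule~4 is enabled for every action, and only rules~3 and~7 can be enabled besides. All three lead to states with image $u$.

Suppose $h(p)=(t,s)$, so that $I_S\wedge I_T$ holds. Rules~4 and~6 are disabled, and rule~7 is the self-loop on $\inew$. Rules~1, 2 and~8 give an $a$-transition exactly when $t\cdot a$ and $s\cdot a$ are both defined. Its target then has image $(t\cdot a,s\cdot a)$, as in (Q1). Rule~3 applies exactly when (Q2) does, and rule~5 exactly when (Q3) does. Their targets have images $u$ and $e$, respectively.
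\end{proof}

\begin{lemma}\label{lem:delays}
Let $q=h(p)\neq e$. Then $p$ admits all delays, and:
\begin{itemize}
\item[\textup{(a)}] if $d\in D(q)$, then $h(p\cdot d)=q\cdot d$;
\item[\textup{(b)}] if $d\notin D(q)$, there is a $d_1\leq d$ outside $D(q)$ such that $h(p\cdot d')=e$ for all $d'\in[0,d_1]\setminus D(q)$.
\end{itemize}
\end{lemma}
\begin{proof}
Only $l_e$ restricts delays, and the claim is clear at $l_u$. So let $p=((k,l),v)$. The invariant of $S$ holds initially and after each use of rules~1, 2 and~8, while rule~7 changes nothing. As $p$ is reachable, it is therefore a time successor of a state satisfying $I_S$. By time-convexity, once $I_S$ is false along $v+d$, it stays false. This settles the case $q=u$.

Let $q=(t,s)$. For $d\in D(t)\cap D(s)$ both invariants hold at $v+d$, so $h(p\cdot d)=(t\cdot d,s\cdot d)$. For $d\notin D(s)$, time-convexity gives $h(p\cdot d)=u$. This proves (a).

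Part (b) arises only in case (B). The set $\{d'\mid v+d'\not\models I_T\}$ is a finite union of intervals, because $I_T$ has finitely many atoms. Let $F$ be its first connected component. Then $D(t)$ consists of the delays before $F$. So $F$ and $D(s)\setminus D(t)$ are both nonempty initial segments of $\Rp\setminus D(t)$. On their intersection $I_S\wedge\neg I_T$ holds. Choose $d_1\leq d$ in this intersection.
\end{proof}

\begin{lemma}\label{lem:cons}
A state $p$ of $X$ is consistent iff $h(p)$ is consistent.
\end{lemma}
\begin{proof}
It suffices to show that $h^{-1}(\cons^Y)$ and $h(\cons^X)$ are viable. By Lemma~\ref{lem:actions}(a), neither set contains $e$ or a state with image $e$. So Lemma~\ref{lem:actions}(b) applies to their members, and it transfers (V1) and exits in both directions. We check (V2), writing $q=h(p)$.

Let $q\in\cons^Y$ and $p\cdot d\notin h^{-1}(\cons^Y)$. By Lemma~\ref{lem:delays}(a), $q\cdot d$ is undefined or inconsistent. So some $q\cdot d'$ with $d'<d$ is a consistent $\cons^Y$-exit. Since $h(p\cdot d')=q\cdot d'$, the state $p\cdot d'$ is the required exit.

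Let $p\in\cons^X$, and let $q\cdot d$ be undefined or outside $h(\cons^X)$. If it is undefined, take $d_1$ from Lemma~\ref{lem:delays}(b). Otherwise put $d_1=d$. In both cases $p\cdot d_1$ is inconsistent, so some $p\cdot d'$ with $d'<d_1$ is a consistent $\cons^X$-exit. Its image is not $e$, so $d'\in D(q)$ by the choice of $d_1$. Hence $q\cdot d'=h(p\cdot d')$ is the required exit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cons}, either both pruned systems are empty or neither is. In the latter case, relate every consistent $p$ to $q=h(p)$. Actions are matched in both directions by Lemmas~\ref{lem:actions}(b) and~\ref{lem:cons}.

Consider a delay $d$. If $d\in D(q)$, then $h(p\cdot d')=q\cdot d'$ for all $d'\leq d$. By Lemma~\ref{lem:cons}, the delay survives on both sides, with related targets, or on neither. If $d\notin D(q)$, then by Lemmas~\ref{lem:delays}(b) and~\ref{lem:actions}(a) the delay from $p$ meets an inconsistent state. So it is absent on both sides.
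\end{proof}

The same map gives the printed statement under two more hypotheses.

\begin{corollary}\label{cor:printed}
In Theorem~\ref{thm:main}, suppose also that $T$ is time-convex and that the reachable part of $\sem T\quo\sem S$ is time additive. Then \eqref{eq:printed} holds with the unamended definitions.
\end{corollary}
\begin{proof}
If a reachable pair $(t,s)$ delays into $u$, additivity forces $D(s)\subseteq D(t)$. So $\sem T\quo\sem S$ and $Y$ have the same reachable part. Relate each consistent $p$ to $q=h(p)$, provided $q$ is reachable. Actions and delays in $D(q)$ are matched as before. If $d\notin D(q)$, then $q=(t,s)$ and $d\in D(s)\setminus D(t)$, by (Q1) and the unamended (Q2). Time-convexity of $T$ gives $h(p\cdot d)=e$, so $\Delta$ removes this delay from $p$.
\end{proof}

Examples~\ref{ex:reentry} and~\ref{ex:gap} show that neither time-convexity of $S$ nor additivity can be dropped from this corollary. Nor can time-convexity of $T$. Let $S$ have no actions and invariant true. Let $T$ have one location, with invariant $x\leq1\vee x\geq2$ and an output loop that resets $x$. Then only the left side of~\eqref{eq:printed} has an initial delay of $3$.

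Finally, the hypothesis on $S$ in Theorem~\ref{thm:main} restricts only how $S$ is written.

\begin{lemma}\label{lem:normal}
From any specification automaton $S$ one can compute a time-convex specification automaton $\widehat S$, with the same alphabet and clocks, such that $\sem{\widehat S}\simeq\sem S$.
\end{lemma}
\noindent The proof is a routine region construction, given in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:all}
For all specification automata $S$ and $T$ with disjoint clocks and $\Act_o^S\cap\Act_i^T=\emptyset$,
\[
  \sem{T\quo\widehat S}^{\Delta*}\;\simeq\;(\sem T\quos\sem S)^{\Delta*}.
\]
\end{corollary}
\begin{proof}
Relate $u$ to $u$, $e$ to $e$, and $(t,\hat s)$ to $(t,s)$ whenever $\hat s$ and $s$ are bisimilar. This is a bisimulation between $\sem T\quos\sem{\widehat S}$ and $\sem T\quos\sem S$. By Lemma~\ref{lem:viable} it carries viable sets to viable sets in both directions, so it restricts to a bisimulation of the pruned systems. Now apply Theorem~\ref{thm:main} to $\widehat S$.
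\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For a time-convex divisor, the quotient automaton of~\cite{source} agrees with the semantic quotient after pruning, once that quotient and the pruning are made time additive. For other divisors the automaton can lose solutions, and Lemma~\ref{lem:normal} should be applied first. That step may multiply the number of locations by the number of clock regions. We have not tried to minimize this cost. Our counterexamples concern the printed definitions, and we make no claim about the tool ECDAR, which implements the theory.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
The outputs of $S$ are inputs of $P$, so $S\parallel P$ is defined. Its alphabet is $\Act^S\cup\Act^T$ and its inputs are $\Act_i^T$. Hence the alphabet conditions of refinement hold. Let $Z$ be either quotient.

Write $\Tr(A)$ for the set of finite words over $\Act^S\cup\Act^T\cup\Rp$ that $A$ can execute from its initial state, ignoring actions outside its alphabet. Between deterministic systems that have the same inputs and always accept them, refinement is inclusion of these sets. Indeed, a refinement relation matches a word letter by letter. Conversely, given the inclusion, one relates the states reached by the same word. So we must show
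\[
  \Tr(P)\cap\Tr(S)\subseteq\Tr(T)\iff\Tr(P)\subseteq\Tr(Z).
\]

($\Rightarrow$) We show by induction that each word of $\Tr(P)$ leads $Z$ either to $u$ or to the pair of states that $T$ and $S$ reach on that word. The state $u$ loops on all labels. So let $w$ lead to $(t,s)$, and let $w\alpha\in\Tr(P)$. If $s\cdot\alpha$ is defined, then so is $t\cdot\alpha$ by hypothesis, and (Q1) applies. Otherwise (Q2) applies, once we check its amended form for a delay $\alpha$. Every $d\in D(s)$ is then smaller than $\alpha$. So $wd\in\Tr(P)\cap\Tr(S)$, and hence $d\in D(t)$.

($\Leftarrow$) Suppose $w\alpha$ is a shortest word in $\Tr(P)\cap\Tr(S)$ outside $\Tr(T)$. Then $w$ leads $Z$ to a pair $(t,s)$ where $s\cdot\alpha$ is defined and $t\cdot\alpha$ is not. Since $w\alpha\in\Tr(Z)$, it leads to $e$. By independent progress, $P$ can extend $w\alpha$ by an output or a positive delay. The state $e$ allows neither, a contradiction.
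\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $M$ be at least as large as every constant in $S$. By a \emph{bound} we mean an atom $x<n$ or $x\leq n$ with $n\leq M$. The clock regions of Alur and Dill~\cite{ad} form a computable finite partition of the valuations with the following properties.
\begin{itemize}
\item Valuations in one region satisfy the same atoms with constants at most $M$.
\item A reset $c$ maps a region $r$ into a single region $r[c]$.
\item As time passes, all valuations of $r$ traverse the same finite sequence of regions $r=r_0,r_1,\dots,r_m$. At each step some clock reaches or leaves an integer at most $M$, so some bound becomes false.
\end{itemize}
Let $U(r)$ be the conjunction of the bounds true on $r$. Then $U(r_i)$ implies $U(r_{i+1})$, and $r_n$ satisfies $U(r_i)$ iff $n\leq i$. We take $U(r_{-1})$ to be false.

The locations of $\widehat S$ are the pairs $(l,r)$ with $r\models\Inv(l)$. The initial one pairs $l_0$ with the region of $\mathbf 0$. Given $(l,r)$, let $j$ be the largest index such that $r_0,\dots,r_j$ all satisfy $\Inv(l)$. The invariant of $(l,r)$ is $U(r_j)$. It is a conjunction of upper bounds, so $\widehat S$ is time-convex. For each $i\leq j$ and each edge $(l,a,\varphi,c,l')$ enabled on $r_i$, add the edge
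\[
  \bigl((l,r),\;a,\;U(r_i)\wedge\neg U(r_{i-1}),\;c,\;(l',r_i[c])\bigr).
\]
The guards for $i=0,\dots,j$ partition the invariant. If $v\models U(r_i)$, then $v[c]\models U(r_i[c])$, which implies the target invariant. So each new edge is enabled whenever its guard holds. Consequently $\widehat S$ inherits determinism and acceptance of all inputs from $S$.

Relate $((l,r),v)$ to $(l,v)$ whenever $v\in r_i$ for some $i\leq j$. Both states admit exactly the delays that stay within $r_i,\dots,r_j$. The edges enabled at the first state are the copies of those enabled at the second. In each case the targets are again related, so this relation is a bisimulation.
\end{proof}

\end{document}
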